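# THE FASTEST COOLING OF ADAPTIVE CHAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT An adaptive chain may use all earlier evaluations of an energy $g$ while it simulates from $\pi_T\propto fe^{-g/T}$ at falling temperatures $T_i$. This paper finds how fast the temperature can fall. The energy is any real analytic function on a cube with its global minima in the interior. The minima may be degenerate and may form a singular set. Each iteration makes a bounded number of exact evaluations, and other computation is not counted.

The marginal law can follow $\pi_{T_i}$ in total variation when $\log\log(1/T_i)=o(i)$. The law given all earlier evaluations can do so when $\log(1/T_i)=o(i^{1/k_0})$, where $k_0$ is the dimension of the support of the zero temperature limit. A strong Doeblin condition can hold with constant tending to one when $\log(1/T_i)=o(i^{1/k})$, where $k$ is the dimension of the set of global minima. In dimension zero the first rate applies. The chains need no prior knowledge of $g$. Each order is sharp: if the corresponding ratio is unbounded, every chain fails after a random analytic change of coordinates in $g$.

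2020 MATHEMATICS SUBJECT CLASSIFICATION 65C05, 65Y20, 32B20

KEY WORDS Adaptive chains, simulated annealing, cooling schedule, strong Doeblin condition, inverse problems, resolution of singularities.

## 1. Introduction

Simulated annealing follows the densities $\pi_T\propto fe^{-g/T}$ towards $T=0$. In optimisation $g$ is the objective. In a Bayesian inverse problem it is the misfit, and $T$ measures the noise. For Markov chains with local moves the temperature must in general fall like $1/\log i$, with a constant set by the depth of the local minima; see Geman and Geman (1984) and Hajek (1988). Rubenthaler et al. (2009) reach polynomial schedules by changing the acceptance function, and Kalai and Vempala (2006) use geometric schedules for convex problems. With global proposals any schedule finds the minimum (Bélisle 1992), but the chain need not be close to $\pi_T$.

Holden (1998) lets the transition density learn from the whole history. He measures its quality by the constant $a_i$ in the strong Doeblin condition, and suggests that learning may give a sampler some of the speed of numerical optimisation. His annealing result still has the logarithmic schedule. Holden et al. (2009) develop the idea for a fixed target.

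When only evaluations are counted, faster rates are available. For $m$ times differentiable energies in dimension $d$, Holzmüller and Bach (2025) show that sampling from deterministic evaluations costs order $T^{-d/m}$ in the worst case. For analytic energies, polynomial interpolation on the whole cube costs order $\log^d(1/T)$. Special results hold near one non-degenerate solution; see Brent et al. (1973) for root finding and de Freitas et al. (2012) for optimisation.

This paper determines the order of the fastest cooling for every analytic energy with interior minima. The depth of the local minima and the dimension of the state space do not enter the order. It is decided by the geometry of the global minima, and three natural notions of convergence can have three different limits. To my knowledge none of these limits was known for general analytic energies. Distances are measured in the total variation norm $\|p-q\|_{T.V.}=\sup_S|p(S)-q(S)|$.

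## 2. A motivating example

Let $\Omega=[-1,1]^3$, $f\equiv1$, $v=(1/4,0,0)$ and
$$g(x)=(|x|^2-1/4)^2\,(|x-v|^2-1/4)^2 .$$
The minima form two spheres which cross along a circle. Near the circle there are coordinates in which $g=u_1^2u_2^2$, and the integral of $e^{-g/T}$ there has order $\sqrt T\log(1/T)$. The rest of the spheres contributes order $\sqrt T$. Hence $\pi_T$ concentrates on the circle.

A chain with the right marginal law needs to know only one random point of the circle accurately. A chain that draws a fresh sample in each iteration must know the circle. A chain that satisfies the strong Doeblin condition must know both spheres, since the density is equally high at all minima. The theorems below give the following sharp orders.

| Requirement | Possible when |
|---|---|
| correct marginal law | $\log\log(1/T_i)=o(i)$ |
| a fresh sample in each iteration | $\log(1/T_i)=o(i)$ |
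| strong Doeblin condition | $\log(1/T_i)=o(\sqrt i)$ |

The difficulty in the first two lines is to find the circle without learning the spheres. Only a logarithmic factor in the mass singles it out.

## 3. Definition of adaptive annealing chains

Let $\Omega=[-1,1]^d$ and let $f$ be a known smooth positive function on $\Omega$. A *schedule* is a non-increasing sequence $T_i\in(0,1/3)$ with limit zero. Write $\pi_i=\pi_{T_i}$, and fix an integer $b$.

**Adaptive annealing chain.**

1. Choose $x_0\in\Omega$ and evaluate $g(x_0)$.
2. For $i=1,2,\dots$:
   - (a) Evaluate $g$ at no more than $b$ points of $\Omega$.
   - (b) Draw $y_i$ from a density $q_i$ on $\Omega$ and evaluate $g(y_i)$.
   - (c) Set $x_i=y_i$ or $x_i=x_{i-1}$.

Every choice may depend on $f$, the schedule, random numbers and the values seen so far. The *history* $\mathcal H_i$ consists of everything up to the end of step (a) in iteration $i$. Let $p_i$ be the law of $x_i$, and let $r_i$ be its law given $\mathcal H_i$. Let $a_i$ be the largest constant in the strong Doeblin condition
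$$r_i\ge a_i\pi_i. \tag{1}$$

The following chain is used for two of the results. For an integer $B\ge1$, let $\mathcal A_B$ consist of the functions that are real on $\Omega$, and holomorphic and bounded by $B$ in the complex $1/B$-neighbourhood of $\Omega$. These classes increase with $B$, and every function analytic near $\Omega$ belongs to one of them. Let $B_i$ be the least $B$ for which some member of $\mathcal A_B$ fits all the values in $\mathcal H_i$. Let $g_i^+$ be the pointwise supremum of these members.

**Envelope chain.** Take $b=1$ and
$$q_i=(1-T_i)\frac{fe^{-g_i^+/T_i}}{\int_\Omega fe^{-g_i^+/T_i}\,dx}+T_i2^{-d}. \tag{2}$$
Accept $y_i$ with the Metropolis–Hastings probability
$$\min\Big\{1,\frac{\pi_i(y_i)q_i(x_{i-1})}{\pi_i(x_{i-1})q_i(y_i)}\Big\}.$$
The points in step (a) are supplied by a fixed countable list of searches, defined in Section 8.

## 4. Main assumptions and results

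An *energy* is a function $g$ that is real analytic in a neighbourhood of $\Omega$ and whose set $Z$ of global minima on $\Omega$ lies in the interior of $\Omega$. Nothing else is assumed about $Z$.

As $T\to0$, $\pi_T$ converges weakly to a measure $\pi_0$ with compact subanalytic support $Z_0\subset Z$; see Lemma 1. The dimension of such a set is the largest dimension of an analytic submanifold contained in it. Define
$$k=\dim Z,\qquad k_0=\dim Z_0,$$
and
$$N_0(T)=\log\log(1/T),\qquad N_\kappa(T)=\log^\kappa(1/T)\quad\text{for }\kappa\ge1. \tag{3}$$

THEOREM 1 Let a schedule be given.

(a) If $N_0(T_i)=o(i)$, there is an adaptive annealing chain with $b=1$ such that $\|p_i-\pi_i\|_{T.V.}\to0$ for every energy.

(b) For every energy with $N_{k_0}(T_i)=o(i)$, the envelope chain satisfies $\|r_i-\pi_i\|_{T.V.}\to0$, uniformly over the histories.

(c) For every energy with $N_k(T_i)=o(i)$, the envelope chain satisfies $a_i\ge1-3T_i$ from some non-random iteration on.

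A chain could be tailored to one particular energy, so a converse must concern a family of energies. A change of coordinates is enough. This leaves the singularities and the minimum value as they were.

THEOREM 2 Let $g$ be an energy. There is a probability distribution on real analytic maps $\Phi$, as close to the identity in $C^1(\Omega)$ as desired, such that each $g\circ\Phi$ is an energy with the same $k$ and $k_0$. For every schedule and every adaptive annealing chain run on $g\circ\Phi$, the following holds for almost every $\Phi$, even if the chain knows $g$.

(a) If $N_0(T_i)/i$ is unbounded, then $\limsup\|p_i-\pi_i\|_{T.V.}=1$.

(b) If $N_{k_0}(T_i)/i$ is unbounded, then $\limsup\|r_i-\pi_i\|_{T.V.}>0$ almost surely.

(c) If $N_k(T_i)/i$ is unbounded, then $\liminf a_i=0$ almost surely. If this ratio tends to infinity, then $\sum_ia_i<\infty$ almost surely.

## 5. Estimation results

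COROLLARY 1 Under the assumption of Theorem 1(b), measurable functions with $|\varphi_i|\le1$ satisfy
$$\frac1n\sum_{i=1}^n\big(\varphi_i(x_i)-\pi_i(\varphi_i)\big)\to0\quad\text{almost surely}.$$
Under the assumption of Theorem 1(c), and for large $n$, the law of the whole sequence $(x_i)_{i\ge n}$ is within $3\sum_{i\ge n}T_i$ of the product of the $\pi_i$ in total variation.

Proof The terms $\varphi_i(x_i)-r_i(\varphi_i)$ are bounded martingale differences, and $r_i(\varphi_i)-\pi_i(\varphi_i)\to0$. This gives the first claim. For the second, use (1) to couple each $x_i$ with a new independent draw from $\pi_i$. □

## 6. Further discussion of the assumptions

The theorems count exact evaluations, which is the relevant cost when $g$ is expensive. No bound is claimed on the other work. The results are asymptotic for each fixed energy, and the iteration from which the bounds hold depends on $g$. The borderline case, where the ratio is bounded but does not tend to zero, is left open.

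The chain in Theorem 1(a) accepts every proposal and is not a Metropolis–Hastings chain. In parts (b) and (c) the history includes the evaluations. Theorem 2 makes no claim about conditioning on the past states alone.

Holden's convergence bounds rest on $\prod(1-a_i)\to0$. Theorem 2(c) shows that, far beyond the threshold, no use of the history can make the Doeblin constants in (1) large enough to give such a decay.

## 7. Some examples

Example 1 Suppose $Z$ is finite. The minima may be degenerate and separated by barriers of any height. Then $k=k_0=0$, and the envelope chain has $a_i\to1$ under the schedule $T_i=\exp(-e^{\sqrt i})$.

Example 2 Let $g=|F-w|^2$, where an analytic forward model $F$ maps $d$ unknowns to $m<d$ data. Assume that the solution set of $F=w$ is non-empty and interior, and that $F'$ has rank $m$ on it. Then $k=k_0=d-m$. For schedules with $\log(1/T_i)$ of order $i^\gamma$, the critical exponent in parts (b) and (c) is $\gamma=1/(d-m)$. It depends only on the number of directions that the data leave undetermined.

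## 8. Proof of Theorems

Write $G=g-\min_\Omega g$, $L=\log(1/T)$ and
$$I_T(\varphi)=\int_\Omega\varphi fe^{-G/T}dx,\qquad \|\varphi\|=\sup|\varphi|+\operatorname{Lip}\varphi .$$
The open $h$-neighbourhood of a set $Y$ is $Y^h$. Positive constants $c,C$ may depend on the energy, on $f$ and on fixed parameters. Four published results are used.

* **Resolution of singularities** (Hironaka 1964; Bierstone and Milman 1997). There is a proper analytic map $\psi$ from a $d$-dimensional manifold onto a neighbourhood of $Z$, which is a diffeomorphism over the complement of $Z$, with the following property. Each point of $\psi^{-1}(Z)$ is the origin of a chart in which $G\circ\psi=\prod|u_l|^{\alpha_l}$ and $|\det\psi'|$ is $\prod|u_l|^{\beta_l-1}$ times a positive analytic function. Here $\alpha_l\ge0$ and $\beta_l\ge1$ are integers.
* **Uniformisation** (Bierstone and Milman 1988). A compact subanalytic set is the image of a compact analytic manifold of the same dimension under an analytic map.
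* **Łojasiewicz's inequality** (same reference). $G\ge c\operatorname{dist}(\cdot,Z)^m$ on $\Omega$ for some integer $m$.
* **Remez's inequality** (Brudnyi and Ganzburg 1973). If $S$ fills at least half of a cube $Q\subset\mathbb R^\kappa$, a polynomial of degree $D$ satisfies $\sup_Q|p|\le(8\kappa)^D\sup_S|p|$.

The expansion in the first lemma is classical; see Arnold et al. (1988) and Watanabe (2009). A proof is included because the dependence on $\varphi$ is essential here.

LEMMA 1 There are a rational $\lambda>0$, an integer $\mu\ge1$, a number $\eta>0$ and a finite measure $\nu\ne0$ such that, for $T\le1$,
$$T^{-\lambda}I_T(\varphi)=P_\varphi(L)+O(T^\eta\|\varphi\|). \tag{4}$$
Here $P_\varphi$ is a polynomial of degree at most $\mu-1$ whose coefficient of $L^{\mu-1}$ is $\nu(\varphi)$. Thus $\pi_0=\nu/\nu(\Omega)$. Moreover:

(i) $Z_0$ is compact and subanalytic, and $\nu(\{y\}^h)\ge ch^m$ for $y\in Z_0$ and $h\le1$, if $m$ is large enough. The measure $\nu$ dominates a multiple of the volume on a piece of a $k_0$-dimensional analytic submanifold.

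(ii) If $|\varphi|\le1$, then $|\pi_T(\varphi)-\pi_0(\varphi)|\le C\log(2+\operatorname{Lip}\varphi)/L$.

(iii) From $\lambda$, $\mu$ and an approximation of $G$ with error at most $\varepsilon\le1/2$ where $\varphi\neq0$, one can form an estimate $\hat\nu(\varphi)$ with error $O(\varepsilon^\eta\|\varphi\|)$.

Proof Cover $\psi^{-1}(Z)$ by finitely many of the charts, taken as small cubes, and use a smooth partition of unity. The region away from $Z$ contributes $O(e^{-c/T}\|\varphi\|)$. Let $\lambda$ be the least ratio $\beta_l/\alpha_l$ in these charts, and put $\gamma_l=\beta_l-\lambda\alpha_l\ge0$. In each chart let $J=\{l:\gamma_l=0\}$, and let $\mu$ be the largest size of $J$.

Substitute $|u_l|=e^{-t_l}$ in one orthant of one chart. Its contribution to $T^{-\lambda}I_T(\varphi)$ is
$$\int_{[0,\infty)^d}F(u)\,e^{-\gamma\cdot t}\chi(L-\alpha\cdot t)\,dt,\qquad\chi(s)=\exp(\lambda s-e^s),$$
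where $F$ is $\varphi\circ\psi$ times a fixed smooth non-negative weight. Let $R_l$ be the operation that sets $u_l=0$. Then $F=\sum_{S\subset J}F_S$, where
$$F_S=\prod_{l\in S}(1-R_l)\prod_{l\in J\setminus S}R_l\,F,\qquad |F_S|\le C\|\varphi\|\exp\Big(-\sum_{l\in S}t_l/d\Big).$$
The bound holds because $F_S$ is Lipschitz and vanishes when $u_l=0$ for some $l\in S$.

The function $F_S$ does not depend on the $n=|J\setminus S|$ variables in $J\setminus S$. Put $s=L-\sum_{l\notin J\setminus S}\alpha_lt_l$. If $n\ge1$, integration of $\chi$ over these $n$ variables gives a positive multiple of
$$\int_{-\infty}^s(s-v)^{n-1}\chi(v)\,dv=\int_{\mathbb R}(s-v)^{n-1}\chi(v)\,dv+O(e^{-\eta s})$$
for all real $s$. The last integral is a polynomial in $s$ of degree $n-1$. If $n=0$, use $\chi(s)=O(e^{-\eta s})$. All remaining variables carry exponentially decreasing weights, so integration over them gives (4) for small $\eta$. The power $L^{\mu-1}$ arises only when $|J|=\mu$ and $S=\emptyset$.

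Let $E$ be the union of the sets $\{u_J=0\}$ over the charts with $|J|=\mu$. The exponents are orders of vanishing of $G\circ\psi$ and $\det\psi'$, so these sets agree where charts overlap. Hence $E$ is a compact analytic manifold. The calculation shows that $\nu$ is the image under $\psi$ of a finite measure on $E$. Near each point of $E$ its density is at least $c\prod_{l\notin J}|u_l|^{\gamma_l}$ in some chart. Thus $Z_0=\psi(E)$, and the lower bound on balls follows. The maximal rank of $\psi|_E$ is $k_0$. The constant rank theorem, at a point of maximal rank and positive density, completes (i).

For (ii) put $\ell=1+\eta^{-1}\log(2+\operatorname{Lip}\varphi)$. We may assume $L\ge2\ell$. By (4) and $|I_T(\varphi)|\le I_T(1)$, the polynomial $P_\varphi$ is $O(\ell^{\mu-1})$ at the points $\ell,2\ell,\dots,\mu\ell$. Its coefficient of $L^n$ is therefore $O(\ell^{\mu-1-n})$. Hence
$$T^{-\lambda}L^{1-\mu}I_T(\varphi)=\nu(\varphi)+O(\ell/L).$$
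Divide by the same formula for $\varphi=1$.

For (iii) put $\tau=\varepsilon^{1/(2\mu(\lambda+1))}$. Let $\hat I$ be the integral computed from the approximation, and set
$$\hat\nu(\varphi)=\frac1{(\mu-1)!\,\log^{\mu-1}(1/\tau)}\sum_{l=1}^\mu(-1)^{\mu-l}\binom{\mu-1}{l-1}\tau^{-l\lambda}\hat I_{\tau^l}(\varphi). \tag{5}$$
This finite difference extracts the leading coefficient of $P_\varphi$. The remainder in (4) contributes $O(\tau^\eta\|\varphi\|)$. The error in $G$ contributes $O(\varepsilon\tau^{-\mu(\lambda+1)}\|\varphi\|)=O(\sqrt\varepsilon\|\varphi\|)$. Decrease $\eta$ to obtain (iii). □

Formula (5) removes the difficulty met in Section 2. Although $\pi_T$ may approach $\pi_0$ only logarithmically, extrapolation from $\mu$ temperatures recovers $\pi_0$ with polynomial accuracy.

Fix $B$. A search *learns* $g$ on a set $V$ with tolerance $\varepsilon$ by the following rule. As long as two members of $\mathcal A_B$ that fit the values obtained by this search differ by more than $\varepsilon$ somewhere in $V$, it evaluates $g$ at such a point. The next proof uses the determinant method of Bombieri and Pila (1989).

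LEMMA 2 Let $Y$ be a compact subanalytic set of dimension $\kappa$ in the interior of $\Omega$, and fix integers $A$ and $B$. For small $h$, learning on a subset of $Y^{3h}$ with tolerance $h^A$ takes at most $C\log^\kappa(1/h)$ evaluations.

Proof By uniformisation and subdivision, $Y$ is covered by finitely many sets $\Gamma([-1,1]^\kappa)$. Each $\Gamma$ may be taken holomorphic on the closed polydisc of radius 2, with values within $1/(2B)$ of $\Omega$. If $p$ is a difference of two members of $\mathcal A_B$, Cauchy's estimates give
$$p(\Gamma(u)+v)=\sum_{\alpha,\beta} c_{\alpha\beta}u^\alpha v^\beta,\qquad|c_{\alpha\beta}|\le2B\,2^{-|\alpha|}C^{|\beta|}.$$
Keep the terms with $|\alpha|\le C'\log(1/h)$ and $|\beta|\le2A+1$. Their number is $R\le C\log^\kappa(1/h)$. For large $C'$ and small $h$, the other terms sum to at most $h^{2A+1}$ when $u\in[-1,1]^\kappa$ and $|v|\le3h$.

Suppose that $2R$ evaluation points $z_1,\dots,z_{2R}$, in order of evaluation, lie within $3h$ of the same piece. The rule gives differences $p_l$ that vanish at the earlier points and have $|p_l(z_l)|>h^A$. The matrix $(p_l(z_n))$ is triangular, so its determinant exceeds $h^{2AR}$ in absolute value.

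On the other hand, its entries are at most $2B$, and are within $h^{2A+1}$ of those of a matrix of rank at most $R$. Its $R$ largest singular values are thus at most $4BR$, and the others are at most $2Rh^{2A+1}$. It follows that $8BR^2h>1$, which is false for small $h$. □

**Proof of Theorem 1(b) and (c)** Put $h_j=2^{-2^j}$, so that $h_{j+1}=h_j^2$.

*The searches.* The first search evaluates $g$ along a fixed dense sequence. Each other search has a label. It consists of a type (1 or 2), positive integers $A,B,j_0,m,\mu$, a positive rational $\lambda$, and a finite set $S_{j_0}$ of rational points.

In stage $j\ge j_0$ the search learns $g$ on $V_j=S_j^{2h_j}$ with tolerance $h_j^A$. It picks a fitting member $\hat g$ and sets $\hat G=\hat g-\inf_{V_j}\hat g$. Write $h=h_{j+1}$ and $\varphi_y(x)=(1-|x-y|/h)_+$. The search then defines
$$S_{j+1}=\begin{cases}\{y\in V_j:\hat G(y)\le2h_j^A\}&\text{for type 1},\\ \{y:\{y\}^h\subset V_j,\ \hat\nu(\varphi_y)\ge h^{m+1}\}&\text{for type 2},\end{cases}$$
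where $\hat\nu$ is computed from $\hat G$ with $\varepsilon=2h_j^A$.

There are countably many searches. Search number $n$ is served in the iterations $i\equiv2^{n-1}\pmod{2^n}$, a form of time sharing due to Levin (1973). A search that is undefined or asks for no further value loses its turn. This completes the definition of the envelope chain.

*A successful search.* Let $B$ be the least integer with $g\in\mathcal A_B$. Let $Y=Z$ for type 1 and $Y=Z_0$ for type 2, and put $\kappa=\dim Y$. Consider a label with this $B$, the true $\lambda$ and $\mu$, and an $m$ valid in both Łojasiewicz's inequality and Lemma 1(i). Take $A$ large, then $j_0$ large, and let $S_{j_0}$ be within Hausdorff distance $h_{j_0}$ of $Y$.

We show by induction that $S_j$ is within Hausdorff distance $h_j$ of $Y$. If this holds for $j$, then $Y^{h_j}\subset V_j\subset Y^{3h_j}$. Since $V_j$ meets $Z$, we have $|\hat G-G|\le2h_j^A$ on $V_j$.

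For type 1 this gives $Z\subset S_{j+1}\subset\{G\le4h_j^A\}\subset Z^h$. For type 2, $\nu(\varphi_y)\ge ch^m$ on $Z_0$ and $\nu(\varphi_y)=0$ outside $Z_0^h$. The error of $\hat\nu(\varphi_y)$ is $O(h_j^{A\eta}/h)=o(h^{m+1})$. Hence $Z_0\subset S_{j+1}\subset Z_0^h$. The induction is complete.

By Lemma 2, stage $j$ takes at most $C2^{j\kappa}$ evaluations. Fix $\theta>0$, take $A\ge4/\theta$, and choose $j$ with $h_{j+1}<T^\theta\le h_j$. The stages up to $j$ take $O(N_\kappa(T))$ evaluations, and $h_j^A\le T^2$. The search receives a fixed share of the iterations, and $B_i\le B$. So, for small $T$,
$$g_i^+\le g+T^2\ \text{ on }Y^{T^\theta}\qquad\text{whenever }i\ge C_\theta N_\kappa(T). \tag{6}$$

*The transition density.* If members of $\mathcal A_{B-1}$ fitted every initial part of the dense sequence, Montel's theorem would give $g\in\mathcal A_{B-1}$. Hence $B_i=B$, and therefore $g_i^+\ge g$, from some non-random iteration on. Write $T=T_i$. Then (2) gives
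$$q_i\ge(1-T)e^{-(g_i^+-g)/T}\pi_i.$$
The present state has been evaluated, so $g_i^+(x_{i-1})=g(x_{i-1})$. The density of accepted moves is consequently
$$\min\Big\{q_i,\ \pi_i\frac{q_i(x_{i-1})}{\pi_i(x_{i-1})}\Big\}\ge(1-T)\min\{q_i,\pi_i\}. \tag{7}$$
If $N_\kappa(T_i)=o(i)$, then (6) and (7) show that $r_i\ge(1-3T)\pi_i$ on $Y^{T^\theta}$ for all large $i$.

For (b) take $Y=Z_0$. Lemma 1(ii), with $\varphi=\min\{1,T^{-\theta}\operatorname{dist}(\cdot,Z_0)\}$, bounds the mass of $\pi_i$ outside $Y^{T^\theta}$ by $C(\theta+1/L)$. Here $C$ does not depend on $\theta$. Since $\theta$ is arbitrary, (b) follows.

For (c) take $Y=Z$ and $\theta=1/(3m)$. Outside $Z^{T^\theta}$ we have $G>\sqrt T$ for small $T$. Since $I_T(1)\ge cT^d$,
$$\pi_T\le CT^{-d}e^{-1/\sqrt T}\quad\text{on }\{G>\sqrt T\}. \tag{8}$$
This is less than $T2^{-d}\le q_i$. So (7) gives $r_i\ge(1-3T)\pi_i$ there as well. □

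**Proof of Theorem 1(a)** Let $n$ be a power of 2. The $n$ evaluations in step (a) of iterations $n<i\le2n$ are used to prepare the proposals for $2n<i\le4n$. All proposals are accepted. Let $A$ and $j_0$ tend to infinity with $n$ so slowly that
$$A^dN_0(T_{4n})=o(n),\qquad h_{j_0}\ge1/\log n,\qquad\log(1/h_{j_0})=o(\log(1/T_{2n})). \tag{9}$$
This choice depends only on the schedule. Whenever the construction below is undefined or exceeds its budget, the proposals are taken uniform.

*The exponents.* Use at most $n/2$ evaluations for tensor Chebyshev interpolation on $\Omega$. Since $g$ is analytic, this gives $G$ within $1/n$ for large $n$. With $\tau=n^{-1/2}$, the resulting estimate of $I_\tau(1)$ is
$$\hat I=(1+o(1))\,\nu(\Omega)\,\tau^\lambda\log^{\mu-1}(1/\tau).$$
For large $n$, $\lambda$ is therefore the rational of least denominator within $(\log n)^{-1/2}$ of $\log\hat I/\log\tau$. Also $\mu-1$ is the integer nearest to $\log(\tau^{-\lambda}\hat I)/\log\log(1/\tau)$. So the chain can use Lemma 1(iii).

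*An ideal sequence.* Let $\omega_j$ be the probability density proportional to $(1-|x|/h_j)_+$. Draw $v_{j_0}$ from $\omega_{j_0}*\pi_0$. Given $v_j$, draw $v_{j+1}$ from the density proportional to
$$v\mapsto\nu\big(\omega_j(v_j-\cdot)\,\omega_{j+1}(v-\cdot)\big). \tag{10}$$
By induction, $v_j$ has law $\omega_j*\pi_0$. In particular, the ball of radius $h_j$ about $v_j$ meets $Z$.

*Simulation of the sequence.* The global interpolant and Lemma 1(iii) give the density of $v_{j_0}$ with error $O(n^{-\eta}h_{j_0}^{-d-1})=o(1)$.

In stage $j$, interpolate $g$ at $A^d$ Chebyshev points in the cube with centre $v_j$ and half side $h_j$. Call the interpolant $\hat g_j$. Comparison with the Taylor polynomial shows that its error is at most $(Ch_j)^A$. Since the cube meets $Z$, both $g$ and $G$ are then known on it within $h_j^{A/2}$.

The test function in (10) has norm $O(h_j^{-3d-2})$. For large $n$, Lemma 1(iii) therefore gives (10) with uniform error at most $h_j$. Draw $v_{j+1}\in\Omega$ from the normalised positive part of this estimate. The total variation error, given $v_j$, is at most $Ch_j/(\omega_j*\pi_0)(v_j)$. Its mean under the ideal law is at most $Ch_j$. Since $\sum_{j\ge j_0}h_j\to0$, the simulated and ideal sequences can be coupled to agree with probability $1-o(1)$.

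*The proposal.* For $T=T_i$, let $j\ge j_0$ be the first index with $h_j^{A/2}\le T^2$, and put
$$q_i(x)\propto\omega_j(x-v_j)f(x)e^{-\hat g_j(x)/T}.$$
Only $O(N_0(T_{4n}))$ stages are needed, so by (9) the budget is respected for large $n$.

Replacing $\hat g_j$ by $g$ changes $q_i$ by $O(T)$ in total variation. By Bayes' formula, the resulting kernel maps $\omega_j*\pi_T$ to $\pi_T$. The convolution of $\omega_j$ with an indicator has Lipschitz constant $O(1/h_j)$. Hence Lemma 1(ii) gives
$$\|p_i-\pi_i\|_{T.V.}\le o(1)+\|\omega_j*\pi_0-\omega_j*\pi_T\|_{T.V.}\le o(1)+C\log(1/h_j)/L.$$
The last ratio is at most $8/A$ if $j>j_0$, and it is $o(1)$ by (9) if $j=j_0$. □

**Proof of Theorem 2** Let $\xi$ have $d$ independent components, each of the form $\sum_\alpha\zeta_\alpha4^{-|\alpha|}x^\alpha$ with independent standard normal $\zeta_\alpha$. Put $\Phi(x)=x+\xi(x)$. The event
$$\mathcal E=\{\|\xi\|_{C^1(\Omega)}\le\delta\}$$
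has positive probability, since a centred Gaussian measure on a separable Banach space charges every ball about zero. The distribution in the theorem is the law of $\Phi$ given $\mathcal E$.

Take $\delta$ small. On $\mathcal E$, the map $\Phi$ is a diffeomorphism onto a set containing a neighbourhood of $Z$, and $g\circ\Phi$ is an energy with minima $\Phi^{-1}(Z)$. A change of variables shows that its zero temperature limit has support $\Phi^{-1}(Z_0)$. Thus $k$ and $k_0$ are unchanged.

We work under the unconditioned Gaussian law, with $g$ and the rules of the chain extended arbitrarily where needed. Let each evaluation at $z$ reveal the vector $\Phi(z)$, which can only help the chain. Each point is chosen from earlier values and independent random numbers, so the usual Gaussian conditioning applies. Given the past, $\Phi(x)$ is normal with covariance $\sigma(x)^2$ times the identity, where
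$$\sigma(x)=\sup\{|p(x)|:\ \|p\|_*\le1,\ p=0\text{ at all evaluated points}\}$$
and $\|\sum c_\alpha x^\alpha\|_*^2=\sum16^{|\alpha|}c_\alpha^2$.

The function $\sigma$ has a Lipschitz constant that does not depend on the points. Initially $\sigma\ge1$. Multiplication of $p$ by an affine function shows that an evaluation at $z$ leaves
$$\sigma_{\rm new}(x)\ge c|x-z|\sigma(x). \tag{11}$$
By (4), $I_t(1)\le Ct^{\lambda/2}$, so the volume of $\{G\le t\}$ is at most $Ct^{\lambda/2}$. For the next evaluation point $z$ and small $t$, it follows that
$$P(\mathcal E,\ G(\Phi(z))\le t\mid\text{past})\le C\sigma(z)^{-d}t^{\lambda/2}. \tag{12}$$

*A bound on the speed of approach.* This step adapts the perturbation argument of Brent et al. (1973). Choose $K\ge2$ with $K\lambda/2\ge4d+3$. At any given moment let $U=\{\sigma\ge s\}$ with $s$ small, and let $z_1,\dots,z_n$ be the next evaluation points. We claim that
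$$P\big(\mathcal E,\ \text{some }z_l\in U\text{ has }G(\Phi(z_l))\le s^{K^n}\big)\le s. \tag{13}$$

We may assume that $U$ is non-empty. Put $s_l=s^{K^l}$. On $\mathcal E$ the function $\Delta=G\circ\Phi+\operatorname{dist}(\cdot,U)$ has a bounded Lipschitz constant. If the event in (13) occurs, there is a first $l$ with $\Delta(z_l)\le s_l$. Then $\operatorname{dist}(z_l,U)\le s_l$, and $|z_l-z_j|\ge cs_j$ for $j<l$.

These last conditions are decided before $z_l$ is evaluated. By (11) they imply that, at that moment,
$$\sigma(z_l)\ge\frac s2\prod_{j=1}^{l-1}cs_j\ge\prod_{j=0}^{l-1}s_j^2\ge s_{l-1}^4.$$
By (12), the probability that $l$ is the first such index is at most $Cs_{l-1}^{K\lambda/2-4d}\le s_{l-1}^2$. Summation over $l$ proves (13).

*A bound on what is known along a manifold.* Let a piece of a $\kappa$-dimensional submanifold of $\Omega$ be given, with $\kappa\ge1$. After shrinking, it is a graph over a cube $Q$ in $\kappa$ of the coordinates.

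After $n$ evaluations, there is a non-zero polynomial $p$ in these coordinates, of degree $D\le Cn^{1/\kappa}$, that vanishes at all evaluated points. Normalise it by $\sup_Q|p|=1$. Then $\|p\|_*\le C^D$. By Remez's inequality, $|p|\ge C^{-D}$ on at least half of $Q$. Hence, whatever the evaluation points,
$$\sigma\ge\exp(-Cn^{1/\kappa})\quad\text{on a fixed positive fraction of the piece}. \tag{14}$$

In each part below, $i$ runs through a subsequence along which the relevant ratio tends to infinity. Write $T=T_i$ and $S_i=\{G\circ\Phi\le\sqrt T\}$. The measures $\pi_i$ and $\pi_0$ now refer to $g\circ\Phi$. By (8), $\pi_i(S_i)\to1$ on $\mathcal E$.

*Part (a).* The state $x_i$ is among the first $n=(b+1)i+1$ evaluation points. Apply (13) from the start, with $U=\Omega$ and $s=\exp(-L/(2K^n))$. It gives $P(\mathcal E,\ x_i\in S_i)\le s$, and these bounds are summable along the subsequence. So $\sum p_i(S_i)$ and $\sum r_i(S_i)$ are finite almost surely on $\mathcal E$.

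This proves (a), and also (b) when $k_0=0$. Since $a_i\pi_i(S_i)\le r_i(S_i)$, it proves (c) when $k=0$.

*Part (b) with $k_0\ge1$.* Take $\sigma$ just before $y_i$ is drawn. Put $s=T^{1/(2K)}$ and $U_i=\{\sigma\ge s\}$. The old state is not in $U_i$, since $\sigma$ vanishes there. So (13), with $n=1$, gives $P(\mathcal E,\ x_i\in U_i\cap S_i)\le s$. These bounds are summable, and $r_i(U_i\cap S_i)\to0$ almost surely on $\mathcal E$.

Now fix $\Phi$ in $\mathcal E$ and apply Lemma 1(i) to $g\circ\Phi$. By (14), $\pi_0(\sigma\ge2\rho)\ge c$ with $\rho=\exp(-Ci^{1/k_0})$. For large $i$ we have $\rho\ge s$. The function $\min\{1,(\sigma/\rho-1)_+\}$ vanishes outside $U_i$ and has Lipschitz constant $O(1/\rho)$. Lemma 1(ii) gives
$$\pi_i(U_i)\ge c-Ci^{1/k_0}/L=c-o(1).$$
Hence $\|r_i-\pi_i\|_{T.V.}\ge c-o(1)$ along the subsequence.

*Part (c) with $k\ge1$.* Take $\sigma$ as in part (b), and put $s=T^{\lambda/(16d)}$. The bound $I_T(1)\ge cT^d$ gives $\lambda\le d$, so $T=o(s)$. The set
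$$W_i=\{q_i\ge T^{-\lambda/4}\}\cap\{\sigma\ge s\}$$
is determined by the history and has volume at most $T^{\lambda/4}$.

Choose a $c_1s$-net of $Z$ with $O(s^{-d})$ points, where $c_1$ is a small constant. Let $w_i$ be the average of the uniform densities on the balls of radius $T$ about the net points. Since the conditional density of $\Phi(x)$ is at most $Cs^{-d}$ for $x\in W_i$,
$$E\int_{W_i}w_i(\Phi(x))\,dx\le Cs^{-d}T^{\lambda/4}.$$
Let $\mathcal B_i$ be the event that $\mathcal E$ holds and that $W_i$ contains almost all of the preimage under $\Phi$ of one of these balls. On $\mathcal B_i$ the integral is at least $cs^d$. Hence
$$P(\mathcal B_i)\le Cs^{-2d}T^{\lambda/4}=CT^{\lambda/8},$$
which is summable along the subsequence.

Fix $\Phi$ in $\mathcal E$ and let $i$ be large. By (14), some point of $\Phi^{-1}(Z)$ has $\sigma\ge\exp(-Ci^{1/k})\ge2s$. So $\sigma\ge s$ on the preimage of one of the balls. On this preimage $G\circ\Phi\le CT$, and therefore $\pi_i\ge cT^{-\lambda/2}$.

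The law $r_i$ is at most $q_i$ plus a point mass, so (1) implies $q_i\ge a_i\pi_i$ almost everywhere. Thus $a_i\ge T^{\lambda/8}$ forces $\mathcal B_i$. By the Borel–Cantelli lemma, almost surely on $\mathcal E$, we have $a_i<T_i^{\lambda/8}$ for all large $i$ in the subsequence. If the ratio tends to infinity, the subsequence may be taken to be the whole sequence, and $\sum a_i<\infty$. □
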